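# Steered Sequential Projections Without Boundedness: Sharp Bounds and Counterexamples for the Proximity Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The steered cyclic orthogonal projections method of Censor, De Pierro and Zaknoon minimizes the least-squares proximity function of a finite family of closed convex sets, provided that its iterates are bounded. We determine how far the convergence of the proximity values survives without this hypothesis. In $R^n$ the values always converge to the infimum. In $\ell^2$ they can be unbounded, even for two hyperplanes and one further set with a unique least-squares solution. For parameters $\sigma_k$ that are constant within each cycle, the condition $\sigma_k=o(1/\sqrt{\log k})$ restores convergence in every Hilbert space, and $o$ cannot be replaced by $O$. These results come from matching upper and lower bounds on how much the method can increase the proximity function. The parameter sequences in our examples are not monotone.

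## 1 Introduction

Let $Q_0,\dots,Q_{m-1}$ be nonempty closed convex subsets of a real Hilbert space $H$, with orthogonal projections $P_0,\dots,P_{m-1}$. The *convex feasibility problem* asks for a common point of these sets. When there is none, the usual substitute is to minimize the *proximity function*

$$d(x):=\frac12\sum_{i=0}^{m-1}\|x-P_i(x)\|^2,\qquad \mu:=\inf_{x\in H}d(x). \tag{1}$$

Simultaneous projection methods are gradient methods for $d$, see Combettes [10]. Sequential methods behave differently. If one set is bounded, cyclic projections approach a limit cycle (Gubin, Polyak and Raik [13]). For three or more sets, no single functional has these cycles as its minimizers for all families (Baillon, Combettes and Cominetti [2]). The review [9] describes the subject.

Censor, De Pierro and Zaknoon [8] studied the iteration

$$x^{k+1}=x^k+\sigma_k\left(P_{i(k)}(x^k)-x^k\right),\qquad i(k)=k \bmod m, \tag{2}$$

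with *steering parameters* $\sigma_k$, which tend to zero, vary slowly and have an infinite sum. They proved [8, Theorem 18] that, in $R^n$, if $\{x^k\}$ is bounded then $d(x^k)\to\mu$, and that the iterates then converge if the minimizer is unique. They left open whether and how the boundedness hypothesis can be relaxed.

Boundedness is automatic for hyperplanes and polyhedra, see [1, 8] and Bauschke and Tung [4]. De Pierro [12] conjectured that the existence of a minimizer suffices for convergence of the iterates. Positive results on his conjecture appear in [3], but Cominetti, Roshchina and Williamson [11] refuted it with three compact sets in $R^3$. There the iterates are bounded, so the values $d(x^k)$ are unaffected.

Can the values themselves fail to converge? We show that the answer depends on the dimension, and that the dependence can be measured exactly.

* In $R^n$ they cannot. The boundedness hypothesis can be deleted from [8, Theorem 18], and the convergence of the values does not require a minimizer (Corollary 4).
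* The method can nevertheless climb far above $\mu$. Consider three sets in $R^n$, $n\ge3$, and parameters in $[\gamma,3\gamma]$ that are constant within each cycle. For small $\gamma$ and $K\ge\gamma^{-4}$, the largest factor by which $d$ can grow within $K$ cycles is $\exp(\Theta(\gamma^2\min\{n,\log K\}))$. A simplex and two hyperplanes attain this order, starting at the unique minimizer (Theorem 13).
* For steering parameters that are constant within each cycle, $\sigma_k^2\log k\to0$ gives $d(x^k)\to\mu$ in every Hilbert space, and $\sigma_k^2\log k=O(1)$ keeps the values bounded. Neither bound on the size of the parameters can be weakened (Theorem 15).
* If the parameters may differ slightly within a cycle, the values can be unbounded in $\ell^2$ even when $k\sigma_k\to1$ (Theorem 16). At least three sets are needed for any failure (Proposition 18).

The iteration (2) is an incremental gradient method. The classical results for such methods without bounded iterates either identify only the lower limit of the values or assume square-summable steps, see Nedić and Bertsekas [16] and Bertsekas and Tsitsiklis [6]. Cai and Diakonikolas [7] and Liu and Zhou [15] obtained dimension-free upper bounds for the last iterate, with a logarithmic loss, when a minimizer exists.

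For the nonsmooth subgradient method a logarithmic loss is unavoidable, by Harvey, Liaw, Plan and Randhawa [14]. Beretta, Cesari, Colomboni and Paudice [5] showed that, for constant steps, the loss is governed by the smaller of the dimension and the logarithm of the number of steps. Our upper bound is a counterpart of theirs for variable steps and relative errors. It uses earlier iterates as comparison points, as in Shamir and Zhang [18].

Our main contribution is the matching examples. They have to produce this loss with exact projections onto three sets, for which $d$ is smooth. The idea of moving the iterates along a zigzag path by changing the relaxation parameter comes from [11]. Here the path is arranged so that every reversal of the parameter raises the proximity function further.

Section 2 proves the upper bound. Section 3 contains the basic construction, which is applied in finite dimension in Section 4 and in $\ell^2$ in Section 5.

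## 2 The Steered Cyclic Projections Method

In this section $m\ge2$ and $H$ has dimension $n$, where $1\le n\le\infty$. The first two notions in the next definition are those of [8].

**Definition 1** *Let $\{\sigma_k\}_{k\ge0}$ be positive, with $\sigma_k\to0$ and $\sum_k\sigma_k=\infty$. The sequence is* **steering** *if $\sigma_{k+1}/\sigma_k\to1$, and* **$m$-steering** *if $\sigma_{mk+j}/\sigma_{mk}\to1$ for $0\le j<m$. A sequence of parameters is* **cyclewise constant** *if $\sigma_{mk+j}=\sigma_{mk}$ for all $k$ and $0\le j<m$.*

Every steering sequence is $m$-steering.

**Algorithm 2 (The steered cyclic orthogonal projections method [8]).**

**Initialization:** *Choose any $x^0\in H$.*

**Iterative Step:** *Obtain $x^{k+1}$ from $x^k$ by (2).*

**Parameters:** *The $\sigma_k$ are positive. Further conditions are stated in each result.*

Steps $mk,\dots,mk+m-1$ form *cycle* $k$. We write

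$$y^k:=x^{mk},\qquad \tau_k:=\sigma_{mk},\qquad T_k:=\sum_{l<k}\tau_l,\qquad \varepsilon_k:=\max_{0\le j<m}\max\left\{\sigma_{mk+j},\left|\frac{\sigma_{mk+j}}{\tau_k}-1\right|\right\}.$$

For an $m$-steering sequence, $\varepsilon_k\to0$ and $T_k\to\infty$. For a cyclewise constant sequence, $\varepsilon_k=\tau_k$.

**Theorem 3** *There is a constant $C_m$, depending only on $m$, such that every sequence generated by Algorithm 2 has the following properties.*

*(i) If $\varepsilon_k\le\varepsilon\le1/(8m)$ for $a\le k<b$, then*

$$d(y^b)\le\exp\left(C_m\varepsilon^2\min\{n,\log(2+T_b-T_a)\}\right)d(y^a). \tag{3}$$

*(ii) If the parameters are $m$-steering and $\Lambda:=\limsup_k\varepsilon_k^2\min\{n,\log(2+T_k)\}$ is finite, then $\limsup_k d(x^k)\le e^{C_m\Lambda}\mu$.*

**Corollary 4** *Let the parameters be $m$-steering.*

*(i) If $H=R^n$, then $d(x^k)\to\mu$. If $d$ has a unique minimizer, then $\{x^k\}$ converges to it.*

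*(ii) Let $H$ be arbitrary and the parameters cyclewise constant. If $\tau_k^2\log k\to0$, then $d(x^k)\to\mu$. If $\tau_k^2\log k$ is bounded, then so is $\{d(x^k)\}$.*

The proofs rest on two propositions. The first shows that a cycle is an inexact proximal step for $d$, with a relative error of second order.

**Proposition 5** *Let $\varepsilon_k\le\varepsilon\le1/(8m)$ and $\delta:=4m^2\varepsilon^2$. Then, for every $z\in H$,*

$$\|y^{k+1}-z\|^2\le\|y^k-z\|^2+2\tau_k\left(d(z)-(1-\delta)d(y^{k+1})\right), \tag{4}$$

*and*

$$d(y^{k+1})\le e^{m\tau_k\delta}d(y^k). \tag{5}$$

**Proof.** Note that $\delta\le1/16$. Write $y=y^{k+1}$, $\tau=\tau_k$ and $s_i=\sigma_{mk+i}$, and put

$$p_i=P_i(x^{mk+i}),\qquad v_i=x^{mk+i}-p_i,\qquad u_i=(s_i/\tau)v_i,\qquad w_i=y-p_i.$$

Then $w_i=v_i-\sum_{j\ge i}s_jv_j$. In the norm of $H^m$ we have $\|v-w\|\le m\varepsilon\|v\|$ and $\|u-v\|\le\varepsilon\|v\|$. Hence

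$$\|u-w\|\le\frac{(m+1)\varepsilon}{1-m\varepsilon}\|w\|\le2m\varepsilon\|w\|.$$

Since $u_i$ is normal to $Q_i$ at $p_i$,

$$\begin{aligned}\tfrac12\|z-P_i(z)\|^2&\ge\langle u_i,z-P_i(z)\rangle-\tfrac12\|u_i\|^2\ge\langle u_i,z-p_i\rangle-\tfrac12\|u_i\|^2\\&=\langle u_i,z-y\rangle+\tfrac12\|w_i\|^2-\tfrac12\|u_i-w_i\|^2.\end{aligned}$$

Sum over $i$ and use $\frac12\|w\|^2\ge d(y)$. With $G:=\sum_iu_i=(y^k-y)/\tau$, this gives

$$d(z)\ge(1-\delta)d(y)+\langle G,z-y\rangle. \tag{6}$$

Now (4) follows from $2\langle y^k-y,z-y\rangle\ge\|y-z\|^2-\|y^k-z\|^2$.

The gradient $\nabla d=\sum_i(I-P_i)$ is $m$-Lipschitz, so

$$d(z)\le d(y)+\langle\nabla d(y),z-y\rangle+\frac m2\|z-y\|^2.$$

Comparison with (6) at $z=y+(G-\nabla d(y))/m$ yields $\|G-\nabla d(y)\|^2\le2m\delta d(y)$. By convexity,

$$d(y)-d(y^k)\le-\tau\langle\nabla d(y),G\rangle\le\frac\tau4\|G-\nabla d(y)\|^2\le\frac{m\tau\delta}2d(y).$$

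This implies (5), because $(1-t)^{-1}\le e^{2t}$ for $0\le t\le1/2$. ■

**Proposition 6** *Let the parameters be $m$-steering. There are indices $a(b)\le b$ with $T_{a(b)}\ge T_b/2$ and $d(y^{a(b)})\to\mu$ as $b\to\infty$. In particular, $\liminf_kd(x^k)=\mu$. Moreover, $\limsup_kd(x^k)=\limsup_kd(y^k)$.*

**Proof.** From some index $k_0$ on, (4) holds with $\delta_k=4m^2\varepsilon_k^2\to0$. Summation gives

$$\sum_{k=k_0}^{b-1}\tau_k(1-\delta_k)\left(d(y^{k+1})-\mu\right)\le\frac12\|y^{k_0}-z\|^2+(d(z)-\mu)T_b+\mu\sum_{k=k_0}^{b-1}\tau_k\delta_k.$$

As $z$ is arbitrary, $\sum_{k<b}\tau_k(d(y^{k+1})-\mu)=o(T_b)$. The terms of this sum are nonnegative, and the indices $k<b$ with $T_{k+1}\ge T_b/2$ have total weight at least $T_b/2$. This provides $a(b)$.

Step $k$ has length at most $\sigma_k\sqrt{2d(x^k)}$, and $\sqrt{2d}$ is $\sqrt m$-Lipschitz. Thus $d(x^{k+1})\le(1+\sqrt m\,\sigma_k)^2d(x^k)$, which proves the last assertion. ■

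**Proof of Theorem 3.** (i) Put $\delta=4m^2\varepsilon^2$ and $D_k=d(y^k)$. We may assume $D_b>0$. Then $D_k>0$ for $a\le k\le b$, by (5).

Call $k\in[a,b]$ *low* if $D_k\le D_l$ for all $l\in[k,b]$. The index $b$ is low, and the first low index $k_0$ satisfies $D_{k_0}\le D_a$. If $k<k'$ are consecutive low indices, then $k'$ minimizes $D_l$ over $k<l\le b$. Hence $D_{k'}\le D_{k+1}\le e^\delta D_k$.

Given $k_j$, let $k_{j+1}$ be the first low index at which $D_k\ge(1+4\delta)D_{k_j}$. Stop at $k_r$, when there is no such index. Write

$$z_j=y^{k_j},\qquad \ell_j=d(z_j),\qquad t_j=T_b-T_{k_j}.$$

By the preceding paragraph,

$$\ell_j\le e^{5\delta j}D_a,\qquad D_b\le e^{5\delta(r+1)}D_a. \tag{7}$$

Since $k_j$ is low, summing (4) from $k_j$ with $z=z_j$ gives

$$\|y^l-z_j\|^2\le2\delta\ell_jt_j\qquad(k_j\le l\le b). \tag{8}$$

For $i<j$ we have $\ell_i\le\ell_j/(1+4\delta)$. As $\delta\le1/16$, it follows that $(1-\delta)\ell_j-\ell_i\ge2\delta\ell_j$. Summing (4) from $k_j$ to $b-1$ with $z=z_i$ therefore gives

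$$\|y^b-z_i\|^2\le\|z_j-z_i\|^2-4\delta\ell_jt_j. \tag{9}$$

For $i<j<r$, inequalities (8) and (9) show that

$$2\langle z_i-y^b,z_j-y^b\rangle=\|z_i-y^b\|^2+\|z_j-y^b\|^2-\|z_j-z_i\|^2\le-2\delta\ell_jt_j<0.$$

At most $n+1$ vectors in $R^n$ can have pairwise negative inner products. Thus $r\le n+1$, and (7) gives $D_b\le e^{5\delta(n+2)}D_a$.

The same two inequalities give

$$4\delta\ell_{j+1}t_{j+1}\le\|z_{j+1}-z_j\|^2\le2\delta\ell_jt_j,$$

so $t_{j+1}\le t_j/2$. Let $J=\lceil\log_2(2+T_b-T_a)\rceil$. If $r<J$, then $D_b\le e^{5\delta J}D_a$. Otherwise $t_J\le1$, and (5) and (7) give $D_b\le e^{m\delta}\ell_J\le e^{(m+5J)\delta}D_a$. Together these bounds prove (3).

(ii) Apply (i) with $a=a(b)$ from Proposition 6. For $a(b)\le k<b$ we have $\log(2+T_b)\le\log(2+T_k)+\log2$. The exponent in (3) is therefore at most $C_m\Lambda+o(1)$, and Proposition 6 completes the proof. ■

**Proof of Corollary 4.** If $n<\infty$, then $\Lambda=0$. A finite convex function on $R^n$ with a unique minimizer has bounded level sets [17, Corollary 8.7.1], so every minimizing sequence converges to that minimizer. Part (ii) follows from $\varepsilon_k=\tau_k$ and $T_k=O(k)$. ■

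**Remark 7** *With $m$-steering parameters, bounded iterates give $d(x^k)\to\mu$ in every Hilbert space. Indeed, let $\|y^k-z\|\le R$ for all $k$, and fix $t>0$. Sum (4) over the last cycles before $b$, of total weight between $t$ and $t+1$. One of them ends at a value at most $d(z)+R^2/(2t)+o(1)$. By (5), the same bound holds for $d(y^b)$. Now let $t\to\infty$ and then $d(z)\to\mu$.*

## 3 Cyclic Sequences of Projections onto a Simplex and Two Hyperplanes

We now take $m=3$ and $H=R^2\times Z$, where $Z$ is a Hilbert space. The component of a point in $R^2$ is called its *planar part*. In this section $C$ and the constants in $O(\cdot)$ are absolute. Let

$$\alpha=(\sqrt3/2,\,1/2),\qquad \beta=(\sqrt3/2,\,-1/2),\qquad Q_1=\alpha^\perp\times Z,\qquad Q_2=\beta^\perp\times Z.$$

The matrices $A=\alpha\alpha^T$ and $B=\beta\beta^T$ satisfy

$$A+B=\operatorname{diag}(3/2,1/2),\qquad A_{21}=\sqrt3/4,\qquad (AB)_{21}=\sqrt3/8. \tag{10}$$

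The two hyperplanes pull the planar part toward the origin, in a direction that depends slightly on the parameters. We will use this dependence to draw the iterates along a zigzag path in $Q_0$ that leads away from the origin.

All our cycles have parameters of the form $(s,\,s(1+\xi),\,s)$, and we identify such a cycle with the pair $(s,\xi)$. It is cyclewise constant when $\xi=0$. For small $s>0$ and $\xi\ge0$, define

$$R=(I-sB)(I-s(1+\xi)A),\qquad E=(R^{-1}-I)/s,\qquad M=I-(I+E)^{-1}.$$

**Proposition 8** *The matrix $M=M(s,\xi)$ extends smoothly to a neighborhood of $(0,0)$, and*

$$M(0,0)=\operatorname{diag}(3/5,1/3),\qquad M_{21}=\frac{\sqrt3}{30}(s+2\xi)+O(s^2+\xi^2). \tag{11}$$

*Let $q\in H$ have planar part $c$, let $\zeta\in Z$, and put $X=q+(-Mc,\zeta)$. Then the last two steps of the cycle $(s,\xi)$ map $X+s(q-X)$ to $X-(0,s\zeta)$.*

**Proof.** Since $A$ and $B$ are projections, $R^{-1}=(I+t_1A)(I+t_2B)$, where

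$$t_1=\frac{s(1+\xi)}{1-s(1+\xi)},\qquad t_2=\frac s{1-s}.$$

Hence $E$ is smooth near $(0,0)$, and

$$E=A+B+\xi A+s(A+B+AB)+O(s^2+\xi^2).$$

The linear term of $M$ is the linear term of $E$ multiplied on both sides by $(I+A+B)^{-1}=\operatorname{diag}(2/5,2/3)$. With (10), this gives (11).

The planar part of $X$ is $w=(I+E)^{-1}c$, and $Mc=Ew$. So the planar part of $X+s(q-X)$ is $w+sEw=R^{-1}w$. The last two steps multiply it by $R$ and leave the component in $Z$ unchanged. ■

Fix a sufficiently small absolute constant $\gamma_0>0$. The simplex depends on a number $\gamma\in(0,\gamma_0]$, an integer $N\ge1$ and a number $L\ge\rho^N$, where

$$\rho:=1+\gamma^2/240.$$

Put $\nu=\sqrt3/10$. Let $\eta_0=0$, and for $j\ge1$ let $\eta_j=5/2$ if $j$ is odd and $\eta_j=3/2$ if $j$ is even. The planar parts of the vertices are

$$c^j:=\rho^j(1,-\nu\gamma\eta_j),\qquad 0\le j\le N.$$

Choose $u^1,\dots,u^N$ in an $N$-dimensional subspace of $Z$ such that

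$$\|u^j\|=200^{N-j}L,\qquad \langle u^i,u^j\rangle=-40\|u^j\|^2\quad(i<j). \tag{12}$$

The normalized Gram matrix prescribed by (12) has off-diagonal entries $-40\cdot200^{-|i-j|}$. In each row their absolute values sum to at most $80/199<1/2$. Thus such vectors exist, and

$$\Big\|\sum_ja_ju^j\Big\|^2\ge\frac12\sum_ja_j^2\|u^j\|^2\qquad\text{for all real }a_1,\dots,a_N. \tag{13}$$

Define

$$p^j:=(c^j,\,u^1+\dots+u^j),\qquad S(\gamma,N,L):=\operatorname{conv}\{p^0,\dots,p^N\}.$$

All these simplices have the vertex $p^0=((1,0),0)$. We call $[p^{j-1},p^j]$ *edge* $j$.

**Proposition 9** *Let $Q_0$ be the closed convex hull of finitely or countably many such simplices, whose vectors $u^j$ span mutually orthogonal subspaces of $Z$. Then $\mu=3/10$, and $x^*=((2/5,0),0)$ is the unique minimizer of $d$. For each of these simplices,*

$$\|x-p^N\|\le L/4\quad\text{implies}\quad d(x)\ge\rho^N\mu. \tag{14}$$

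**Proof.** Let $P_0(x)=(c,z)$ and let $w$ be the planar part of $x$. Then

$$d(x)\ge\tfrac12\|w-c\|^2+\tfrac34w_1^2+\tfrac14w_2^2\ge\tfrac3{10}c_1^2+\tfrac16c_2^2. \tag{15}$$

Fix one of the simplices. Project the $Z$-component of a point onto the span of its vectors $u^j$. Let $\theta_1,\dots,\theta_N$ be the coordinates of the result in the basis $u^1,\ u^1+u^2,\ \dots,\ u^1+\dots+u^N$. These are continuous linear functionals. The inequalities

$$\theta_j\ge0,\qquad c_1-1\ge(\rho^j-1)\theta_j \tag{16}$$

hold at every vertex of every simplex, and hence on $Q_0$.

It follows that $d\ge3/10$. Using $p^0\in Q_0$, we find $d(x^*)\le3/10$. If $d(x)=3/10$, then $c=(1,0)$, and (16), applied to each simplex, gives $z=0$. Equality in (15) then forces $x=x^*$.

If $\|x-p^N\|\le L/4$, then $\|P_0(x)-p^N\|\le L/4$. The coefficient of $u^N$ in $P_0(x)-p^N$ is $\theta_N-1$, so (13) gives $\theta_N\ge1/2$. By (16), $c_1\ge(1+\rho^N)/2\ge\rho^{N/2}$. Now (15) gives (14). ■

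Call a pair $(s,\xi)$ *admissible* if $s>0$, $\xi\ge0$ and $s+2\xi\le3\gamma$. We say that it *fits edge* $j$ if

$$s+2\xi=h_j\gamma,\qquad\text{where } h_j=3\text{ for odd }j\text{ and }h_j=1\text{ for even }j.$$

Given an admissible pair and a point $q$ of edge $j$ with planar part $c$, put

$$g:=Mc,\qquad \varphi:=-\langle g,c^j-c^{j-1}\rangle,\qquad v:=\left(-g,\ -\varphi u^j/\|u^j\|^2\right). \tag{17}$$

**Proposition 10** *If the pair fits edge $j$, then $v$ is normal to $S(\gamma,N,L)$ at $q$. Moreover, with $\kappa:=\gamma^2\rho^{2j}/100$,*

$$\kappa/5\le\varphi\le8\kappa,\qquad |g_2|\le\gamma g_1,\qquad \|g\|\le\rho^N. \tag{18}$$

**Proof.** We can write $c=c_1(1,-\nu\gamma\eta)$, where $\rho^{j-1}\le c_1\le\rho^j$ and $\eta$ lies between $\eta_{j-1}$ and $\eta_j$. By (11),

$$g=\rho^j\left(\tfrac35+O(\gamma),\ \tfrac13\nu\gamma(h_j-\eta)+O(\gamma^2)\right).$$

This proves the bounds on $g$. For $1\le l\le N$ we have

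$$c^l-c^{l-1}=\rho^l\left(\tfrac1{240}\gamma^2+O(\gamma^4),\ -\nu\gamma(\eta_l-\eta_{l-1})+O(\gamma^3)\right).$$

Here $h_j-\eta=(-1)^{j+1}\chi$ with $1/2\le\chi\le3$. Also $\eta_l-\eta_{l-1}=(-1)^{l+1}\omega_l$, where $\omega_1=5/2$ and $\omega_l=1$ for $l\ge2$. Since $\nu^2/3=1/100$,

$$\Delta_l:=\langle g,c^l-c^{l-1}\rangle=\kappa\rho^{l-j}\left(\tfrac14-(-1)^{j+l}\chi\omega_l+O(\gamma)\right). \tag{19}$$

For small $\gamma_0$, this gives the bounds on $\varphi=-\Delta_j$, as well as $|\Delta_l|\le8\kappa$ for $l<j$.

If $l-j$ is positive and odd, then (19) gives $\Delta_l\ge\kappa/3$. If also $l<N$, it gives

$$\Delta_l+\Delta_{l+1}=\kappa\rho^{l-j}\left(\tfrac12+O(\gamma)\right)\ge\kappa/3.$$

Grouping the terms in pairs, we obtain

$$\Delta_{j+1}+\dots+\Delta_l\ge\kappa/3\qquad(j<l\le N). \tag{20}$$

By (12) and (17),

$$\langle v,p^l-p^{l-1}\rangle=\begin{cases}-\Delta_l+40\varphi,&l<j,\\ 0,&l=j,\\ -\Delta_l+40\varphi\cdot200^{-2(l-j)},&l>j.\end{cases}$$

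The first expression is nonnegative, so $\langle v,p^l-p^j\rangle\le0$ for $l\le j$. For $l>j$, (20) gives

$$\langle v,p^l-p^j\rangle\le-\frac\kappa3+\frac{320\kappa}{200^2-1}<0.$$

Thus $\langle v,\cdot\rangle$ attains its maximum over the simplex on the whole of edge $j$. ■

By Propositions 8 and 10, when $Q_0$ is the simplex, a fitting cycle moves $q+v$ forward by $(0,s\varphi u^j/\|u^j\|^2)$. The next definition records this motion.

**Definition 11** *Given admissible pairs $(s_k,\xi_k)$, define points $q^k$ as follows, starting from $q^0=p^0$. Suppose that*

$$q^k=p^{j-1}+\lambda(p^j-p^{j-1}),\qquad 0\le\lambda<1.$$

*If $(s_k,\xi_k)$ fits edge $j$, cycle $k$ is* **active**, *and $q^{k+1}$ is obtained by replacing $\lambda$ with*

$$\lambda'=\min\left\{1,\ \lambda+s_k\varphi/\|u^j\|^2\right\}. \tag{21}$$

*Otherwise the cycle is* **idle**, *and $q^{k+1}=q^k$. In both cases $v^k$ denotes the vector (17) for $q^k$, edge $j$ and $(s_k,\xi_k)$. If $K$ is the first index with $q^K=p^N$, these $K$ cycles form a* **passage**. *Its* **cost** *is*

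$$W:=N+\sum_{k\text{ idle}}s_k+\sum_{k=0}^{K-2}\left(|s_{k+1}-s_k|+|\xi_{k+1}-\xi_k|\right).$$

A passage is defined without reference to the iterates. The iterates nevertheless follow it, with an error that we can bound independently of $L$.

**Proposition 12** *Consider a passage through $S(\gamma,N,L)$ with $K$ cycles and cost $W$. Let $Q_0$ be a closed convex set containing this simplex. Suppose that $e\ge0$ and*

$$\langle v^k,p-q^k\rangle\le e\|p-q^k\|\qquad\text{for all }p\in Q_0\text{ and all active }k. \tag{22}$$

*Then, for an absolute constant $C_0$, these cycles carry any point $y^0$ to a point $y^K$ with*

$$\|y^K-p^N\|\le\|y^0-p^0\|+C_0\rho^NW+Ke. \tag{23}$$

**Proof.** Let $F_k$ be the map of cycle $k$. It is nonexpansive. Put $X^k=q^k+v^k$ for $k<K$, and $X^K=p^N$. Then

$$\|y^K-p^N\|\le\|y^0-X^0\|+\sum_{k<K}\|F_k(X^k)-X^{k+1}\|. \tag{24}$$

Because $\|u^j\|\ge L\ge\rho^N$, the vector (17) has norm at most $C\rho^N$. For the same reason, on a fixed edge it is a Lipschitz function of $(\lambda,s,\xi)$ with constant $C\rho^N$. Write $V_k=|s_{k+1}-s_k|+|\xi_{k+1}-\xi_k|$.

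Suppose that cycle $k$ is idle. The point $X^k$ is within $C\rho^N$ of each of the three sets, so $\|F_k(X^k)-X^k\|\le C\rho^Ns_k$. The corresponding term of (24) is at most $C\rho^N(s_k+V_k)$.

Suppose that cycle $k$ is active, and let $p=P_0(X^k)$. The projection inequality and (22) give

$$\|p-q^k\|^2\le\langle v^k,p-q^k\rangle\le e\|p-q^k\|.$$

Thus $\|p-q^k\|\le e$. By Proposition 8,

$$\left\|F_k(X^k)-X^k-\left(0,\ s_k\varphi u^j/\|u^j\|^2\right)\right\|\le e.$$

If $\lambda'<1$, the displacement in this formula is exactly the $Z$-component of $q^{k+1}-q^k$. The term of (24) is therefore at most

$$e+(\lambda'-\lambda)\|c^j-c^{j-1}\|+\|v^{k+1}-v^k\|\le e+C\rho^N(\lambda'-\lambda+V_k).$$

If $\lambda'=1$, then $(1-\lambda)\|u^j\|\le s_k\varphi/\|u^j\|\le\rho^N$. Both $X^k$ and $X^{k+1}$ are then within $C\rho^N$ of $p^j$, and the term is at most $e+C\rho^N$.

The last case occurs $N$ times, and the increments $\lambda'-\lambda$ have sum $N$. Together with $\|X^0-p^0\|\le C\rho^N$, this proves (23). ■

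## 4 The Finite-Dimensional Case

Let $\gamma$ be small and $K\ge\gamma^{-4}$. For any three sets in $R^n$ and cyclewise constant parameters at most $3\gamma$, Theorem 3 gives

$$\max_{k\le K}d(y^k)\le\exp\left(9C_3\gamma^2\min\{n,\log K\}\right)d(x^0).$$

Only the absolute constant in this exponent can be improved.

**Theorem 13** *Let $\gamma>0$ be smaller than a suitable absolute constant, let $n\ge3$ and let $K\ge\gamma^{-4}$. There are a simplex and two hyperplanes in $R^n$, and cyclewise constant parameters in $[\gamma,3\gamma]$, with the following properties. The function $d$ has a unique minimizer $x^*$, with $d(x^*)>0$. If $x^0=x^*$, then*

$$\max_{k\le K}d(y^k)\ge\exp\left(\frac{\gamma^2\min\{n,\log K\}}{30000}\right)d(x^0).$$

We first construct a passage with slowly varying parameters.

**Lemma 14** *Each simplex $S(\gamma,N,L)$ has a passage with $\xi_k=0$, $s_0=3\gamma$, $s_k\in[\gamma,3\gamma]$ and $|s_{k+1}/s_k-1|\le2\gamma$. Its cost is at most $5N$, it has at most $\gamma^{-3}L^2\,200^{2N}$ cycles, and $\sum_ks_k\ge1$.*

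**Proof.** Use $s=h_j\gamma$ until edge $j$ is completed. If $j<N$, then move $s$ to $h_{j+1}\gamma$ in $\lceil1/\gamma\rceil$ equal increments, one per cycle.

The increments have size at most $2\gamma^2$, which gives the bound on the ratios. Each transition has at most $1/\gamma$ idle cycles and adds at most $3+2\gamma$ to the cost. Hence $W\le5N$.

By (18) and (21), edge $j$ takes at most $1+500\gamma^{-3}\|u^j\|^2$ active cycles. The total number of cycles is therefore at most

$$\frac{2N}\gamma+\frac{500}{200^2-1}\gamma^{-3}L^2\,200^{2N}\le\gamma^{-3}L^2\,200^{2N}.$$

Finally, $\varphi\le\rho^{2N}\le\|u^j\|^2$, so $\lambda'-\lambda\le s_k$ and $\sum_ks_k\ge1$. ■

**Proof of Theorem 13.** Take $Z=R^{n-2}$ and $Q_0=S(\gamma,N,L)$, where

$$N=\min\{n-2,\lfloor(\log K)/60\rfloor\},\qquad L=4(1+5C_0)N\rho^N.$$

For small $\gamma$ we have $N\ge1$ and $N\ge\min\{n,\log K\}/120$. The passage of Lemma 14 has

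$$K'\le C\gamma^{-3}e^{11N}\le CK^{3/4}K^{11/60}\le K$$

cycles. Here we used $2\log200<10.6$ and the fact that $K\ge\gamma^{-4}$ is large. Give all later parameters the value $\gamma$.

By Proposition 10, condition (22) holds with $e=0$. Since $\|x^*-p^0\|<1$, Proposition 12 gives $\|y^{K'}-p^N\|\le L/4$. Proposition 9 now gives

$$d(y^{K'})\ge\rho^N\mu\ge e^{N\gamma^2/241}\mu,$$

and $241\cdot120<30000$. ■

## 5 The Infinite-Dimensional Case

In this section an *example* is a family of two closed hyperplanes and one closed convex set in $\ell^2$ whose proximity function has a unique minimizer, with $\mu=3/10$.

**Theorem 15** *Let $\{\Lambda_k\}$ be a nondecreasing sequence of positive numbers with limit $\Lambda\in(0,\infty]$. There are an example and a cyclewise constant steering sequence such that $\tau_k^2\log k\le\Lambda_k$ for all large $k$ and, for every $x^0$,*

$$\limsup_{k\to\infty}d(x^k)\ge e^{\Lambda/30000}\mu.$$

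Both conditions in Corollary 4(ii) are therefore sharp. No positive upper bound on $\tau_k^2\log k$, however small, ensures convergence of the values. No upper bound tending to infinity, however slowly, ensures their boundedness.

Without cyclewise constancy, even rapid decay of the parameters does not help.

**Theorem 16** *Let $\{\bar\sigma_k\}$ be any nonincreasing steering sequence, for instance $\bar\sigma_k=1/(k+1)$. There are an example and a steering sequence $\{\sigma_k\}$ such that $\sigma_k/\bar\sigma_k\to1$ and $\limsup_kd(x^k)=\infty$ for every $x^0$.*

Both examples are built from simplices $S_b=S(\gamma_b,N_b,L_b)$, $b\ge1$. We write $\rho_b=1+\gamma_b^2/240$. Let $Z$ be the Hilbert sum of the spaces $R^{N_b}$, with the vectors $u^j$ of $S_b$ in the $b$-th summand. Then $H$ is isometric to $\ell^2$. Let $Q_0$ be the closed convex hull of all the $S_b$. By Proposition 9, $\{Q_0,Q_1,Q_2\}$ is an example.

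**Lemma 17** *Suppose that all parameters lie in $(0,1]$ and contain successive disjoint passages through $S_1,S_2,\dots$. Let passage $b$ begin at cycle $k_b$, have $K_b$ cycles and have cost at most $5N_b$. Assume that*

$$L_b=20\left(k_b+C_0N_b+\gamma_b^{-1}\right)\rho_b^{N_b},\qquad \gamma_{b+1}\le\frac{\gamma_b}{200K_b\rho_b^{N_b}}. \tag{25}$$

*Then, for every $x^0$ and all sufficiently large $b$, we have $d(y^{k_b+K_b})\ge\rho_b^{N_b}\mu$.*

**Proof.** We verify (22) for an active cycle of passage $b$, with $q$, $g$ and $v$ as in (17). By continuity it suffices to consider a finite convex combination $p$ of vertices. Write

$$p=p^0+\sum_a(w^a,z^a),$$

where $(w^a,z^a)$ is a nonnegative combination, of total weight $t_a\le1$, of the vectors $p^j-p^0$, $j\ge1$, of $S_a$. Since $p^0+(w^b,z^b)\in S_b$, Proposition 10 and orthogonality give

$$\langle v,p-q\rangle\le-\sum_{a\ne b}\langle g,w^a\rangle. \tag{26}$$

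Let $a<b$. For a vertex of $S_a$ with $j\ge1$, the first coordinate of $c^j-c^0$ is at least $\rho_a^j\gamma_a^2/241$. The second has absolute value at most $\rho_a^j\gamma_a/2$. Since $|g_2|\le\gamma_bg_1$ and $\gamma_b\le\gamma_a/200$, we get $\langle g,c^j-c^0\rangle\ge0$. Hence $\langle g,w^a\rangle\ge0$.

Let $a>b$. Then $\|w^a\|\le2\rho_a^{N_a}t_a$. The coefficient of $u^1$ in $z^a$ is $t_a$, so (13) gives

$$\|p-q\|\ge\|z^a\|\ge t_aL_a/\sqrt2.$$

By (25), $\|w^a\|\le\gamma_a\|p-q\|$.

Now $\|g\|\le\rho_b^{N_b}$ and $\sum_{a>b}\gamma_a\le2\gamma_{b+1}$. Thus (26) gives (22) with $e=2\rho_b^{N_b}\gamma_{b+1}\le1/K_b$.

The point $p^0$ is within distance $1$ of each set, and every step is nonexpansive. So every step increases the distance to $p^0$ by at most $1$. For large $b$ it follows that

$$\|y^{k_b}-p^0\|\le\|x^0-p^0\|+3k_b\le4k_b.$$

By Proposition 12, the distance from $y^{k_b+K_b}$ to the last vertex of $S_b$ is at most

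$$4k_b+5C_0N_b\rho_b^{N_b}+1\le L_b/4.$$

The conclusion follows from (14). ■

**Proof of Theorem 15.** We use $\xi=0$ throughout and begin with $\tau_0=\tau_1=\tau_2=1/2$. At stage $b$, let $k'$ be the last cycle already defined, and put $\Theta_b=\min\{b,\Lambda_{k'}\}$. For an index $k_b>k'$, to be chosen large, set

$$\tau_k=\frac{k'\tau_{k'}}k\quad(k'<k\le k_b),\qquad \gamma_b=\frac{\tau_{k_b}}3,\qquad N_b=\left\lfloor\frac{\Theta_b}{108\gamma_b^2}\right\rfloor.$$

Define $L_b$ by (25), and begin the passage of Lemma 14 at cycle $k_b$.

Keep the earlier stages fixed and let $k_b\to\infty$. Then

$$\gamma_b\to0,\qquad k_b=O(\gamma_b^{-1}),\qquad \rho_b^{N_b}\to e^{\Theta_b/25920},\qquad L_b=O(\gamma_b^{-2}),$$

with constants that may depend on $b$ and on the earlier stages. Lemma 14 gives

$$\log(k_b+K_b)\le11N_b+O(\log(1/\gamma_b)).$$

We can therefore choose $k_b$ so large that $\gamma_b\le\gamma_0$, that $N_b\ge1$, that $\gamma_b$ meets the restriction imposed by (25) at the preceding stage, and that

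$$\log(k_b+K_b)\le12N_b,\qquad \rho_b^{N_b}\ge e^{\Theta_b/30000}.$$

During passage $b$ we have

$$\tau_k^2\log k\le9\gamma_b^2\cdot12N_b\le\Theta_b\le\Lambda_k.$$

Between this passage and the next, $\tau_k^2\log k$ decreases, so the bound persists. The parameters tend to zero, their consecutive ratios tend to one, and every passage contributes at least $1$ to their sum. They therefore form a steering sequence. Since $\Theta_b\to\Lambda$, Lemma 17 completes the proof. ■

**Proof of Theorem 16.** Let cycle $k$ be $(s_k,\xi_k)$, where $s_k=\min\{\bar\sigma_{3k},1/2\}$, and take $\xi_k=0$ outside the passages. The sequence $\{s_k\}$ is nonincreasing, tends to zero and has an infinite sum.

At stage $b$, choose $\gamma_b\le\gamma_0$ subject to the restriction from (25), and put $N_b=\lceil b/\gamma_b^2\rceil$. Choose $k_b$ after the preceding passage, with $s_{k_b}\le\gamma_b$, and define $L_b$ by (25). From cycle $k_b$ on, set

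$$\xi_k=(h_j\gamma_b-s_k)/2,$$

where $j$ is the current edge in Definition 11.

All these cycles are active. By (18), (21) and $\sum_ks_k=\infty$, the last vertex is reached after finitely many of them. During this passage the total variation of $s_k$ is at most $\gamma_b$, and that of $\xi_k$ is at most $(N_b+1)\gamma_b$. The cost is thus at most $5N_b$, and Lemma 17 applies, with $\rho_b^{N_b}\to\infty$.

Finally, $\xi_k\to0$ and $\{\bar\sigma_k\}$ is steering. Hence $\sigma_k/\bar\sigma_k\to1$, and $\{\sigma_k\}$ is steering as well. ■

The number of sets in these examples cannot be reduced.

**Proposition 18** *For two nonempty closed convex sets in any Hilbert space and any $2$-steering sequence, $d(x^k)\to\mu$.*

**Proof.** Let $\Gamma$ be the distance between the sets, and let

$$f_k=\operatorname{dist}(x^k,Q_0)+\operatorname{dist}(x^k,Q_1).$$

The triangle inequality gives $d\ge\Gamma^2/4$, and midpoints of nearly closest pairs show that $\mu=\Gamma^2/4$. Also $\Gamma\le f_k\le2\sqrt{d(x^k)}$.

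Once $\sigma_k\le1$, a step decreases one of the two distances by exactly its length, and increases the other by at most that length. So $\{f_k\}$ is eventually nonincreasing. By Proposition 6, $f_k\to\Gamma$.

Put $a_k=\operatorname{dist}(y^k,Q_0)$ and $\theta_k=1-(1-\sigma_{2k})(1-\sigma_{2k+1})$. For large $k$,

$$a_{k+1}=f_{2k+2}-(1-\sigma_{2k+1})\left(f_{2k+1}-(1-\sigma_{2k})a_k\right).$$

Since $\sigma_{2k+1}/\theta_k\to1/2$, this can be written as

$$a_{k+1}-\Gamma/2=(1-\theta_k)(a_k-\Gamma/2)+o(\theta_k)+(f_{2k+2}-f_{2k+1}).$$

The last terms are absolutely summable and $\sum_k\theta_k=\infty$, so $a_k\to\Gamma/2$. Then $\operatorname{dist}(y^k,Q_1)\to\Gamma/2$ too, and $d(y^k)\to\mu$. Proposition 6 extends this to the whole sequence. ■

Our constructions reverse the parameters repeatedly. We have not determined whether $d(x^k)\to\mu$ in every Hilbert space when the steering sequence is nonincreasing but decays arbitrarily slowly.

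## References

[1] R. Aharoni, P. Duchet and B. Wajnryb, Successive projections on hyperplanes, *Journal of Mathematical Analysis and Applications*, **103** (1984), 134–138.

[2] J.-B. Baillon, P.L. Combettes and R. Cominetti, There is no variational characterization of the cycles in the method of periodic projections, *Journal of Functional Analysis*, **262** (2012), 400–408.

[3] J.-B. Baillon, P.L. Combettes and R. Cominetti, Asymptotic behavior of compositions of under-relaxed nonexpansive operators, *Journal of Dynamics and Games*, **1** (2014), 331–346.

[4] H.H. Bauschke and T.T. Tung, On a result by Meshulam, arXiv:2506.22553.

[5] G. Beretta, T. Cesari, R. Colomboni and A. Paudice, A minimax analysis of the last iterate of the subgradient method in finite dimension, arXiv:2607.15980.

[6] D.P. Bertsekas and J.N. Tsitsiklis, Gradient convergence in gradient methods with errors, *SIAM Journal on Optimization*, **10** (2000), 627–642.

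[7] X. Cai and J. Diakonikolas, Last iterate convergence of incremental methods and applications in continual learning, arXiv:2403.06873.

[8] Y. Censor, A.R. De Pierro and M. Zaknoon, Steered sequential projections for the inconsistent convex feasibility problem, *Nonlinear Analysis*, **59** (2004), 385–405.

[9] Y. Censor and M. Zaknoon, Algorithms and convergence results of projection methods for inconsistent feasibility problems: A review, arXiv:1802.07529.

[10] P.L. Combettes, Inconsistent signal feasibility problems: Least-squares solutions in a product space, *IEEE Transactions on Signal Processing*, **42** (1994), 2955–2966.

[11] R. Cominetti, V. Roshchina and A. Williamson, A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections, arXiv:1801.03216.

[12] A.R. De Pierro, From parallel to sequential projection methods and vice versa in convex feasibility: results and conjectures, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, D. Butnariu, Y. Censor and S. Reich, eds., pp. 187–201, Elsevier, Amsterdam, 2001.

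[13] L. Gubin, B. Polyak and E. Raik, The method of projections for finding the common point of convex sets, *USSR Computational Mathematics and Mathematical Physics*, **7** (1967), 1–24.

[14] N.J.A. Harvey, C. Liaw, Y. Plan and S. Randhawa, Tight analyses for non-smooth stochastic gradient descent, in: *Proceedings of the 32nd Conference on Learning Theory*, 2019.

[15] Z. Liu and Z. Zhou, On the last-iterate convergence of shuffling gradient methods, in: *Proceedings of the 41st International Conference on Machine Learning*, 2024.

[16] A. Nedić and D.P. Bertsekas, Incremental subgradient methods for nondifferentiable optimization, *SIAM Journal on Optimization*, **12** (2001), 109–138.

[17] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, USA, 1970.

[18] O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes, in: *Proceedings of the 30th International Conference on Machine Learning*, 2013.
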